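# Complete Causal Structure Learning from Temporal Order and Interventions under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When latent confounders are present, observational data determine a causal structure only up to a Markov equivalence class of maximal ancestral graphs (MAGs). The most common additional information is temporal: the variables fall into tiers, and later tiers do not cause earlier ones. How to extract all consequences of this information has been open when confounders may act across tiers. We solve this problem with an idea from experiment design for DAGs, where several interventions together orient only the edges that they orient separately. We show that this union property survives confounding for arrowheads, though not for tails. We obtain a polynomial-time algorithm that finds every edge mark and every ancestral relation implied by any combination of tiers, partial orders and outcomes of single-variable interventions. We also prove that the orientation rules of the FCI algorithm are complete for tiers and partial orders. Finally, we show that every MAG has a unique smallest set of intervention targets that verifies it, and that this set can be found in polynomial time.

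*Keywords:* Causal Structure Learning, Latent Confounders, Maximal Ancestral Graphs, Tiered Background Knowledge, Verification.

## 1 Introduction

If some common causes in a system are unmeasured, the causal relations among the measured variables can be represented by a maximal ancestral graph (Richardson and Spirtes, 2002). Conditional independencies determine this graph up to Markov equivalence. The FCI algorithm (Spirtes et al., 2000), with the rules of Zhang (2008), finds every edge mark shared by the equivalence class. Much can remain undecided. For two dependent variables, the graphs $x\to y$, $x\leftarrow y$ and $x\leftrightarrow y$ are all possible.

Two kinds of information narrow the class. A temporal order says that certain variables cannot be effects of others. It does not exclude confounding, so if $x$ precedes $y$, both $x\to y$ and $x\leftrightarrow y$ remain. An intervention on a variable reveals which variables it affects. This raises two questions:

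1. Which causal relations follow from the equivalence class, a temporal order and the outcomes of interventions?
2. Given a hypothesized MAG, on which variables must one intervene to confirm it?

Both questions have been answered for DAGs. With latent confounders they have, to our knowledge, remained open. The first is open even for two tiers and no interventions.

Our starting point is a lemma that Ghassami, Salehkaleybar and Kiyavash (2019, Lemma 7) proved for another purpose, the design of a fixed number of experiments on a DAG. It says that the edges oriented by two sets of interventions together are those oriented by one set or the other. Its proof rests on two observations. A rule that needs only one newly oriented edge cannot combine two sources of information. The acyclicity rule needs two, but it is harmless, because interventions never leave a triangle with exactly one oriented edge.

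We treat each boundary between tiers as the outcome of an experiment. We then recast the second observation: what an outcome leaves possible is described by a *preorder*. Preorders can be intersected, and in this form the argument survives latent confounding. Our contributions are as follows.

- We describe a Markov equivalence class of MAGs by constraints of the form "one of these two directed edges is present" (Proposition 1).
- We answer the first question in polynomial time, for adjacent and nonadjacent pairs, and prove the union property for arrowheads (Theorem 1).
- We prove that the FCI rules are complete for tiers and partial orders, with no restriction on confounding (Theorem 2).
- We answer the second question exactly (Theorem 3).

Section 2 reviews related works, and Sections 3 and 4 give the definitions and the problem. Section 5 describes the equivalence class. Sections 6 and 7 treat the two questions, and Section 8 concludes. The proofs are in the appendices.

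## 2 Related Works

For DAGs, Bang and Didelez (2023) characterized the consequences of tiered knowledge. With latent confounders, Andrews et al. (2020) proved FCI complete when every edge between tiers is known to be directed, which excludes bidirected edges across tiers. Bang and Didelez (2025) allowed such edges. They proved tiered FCI sound, and proved completeness only for a simplified version that does not use the tiers fully. The case of two tiers is also the exogeneity assumption of Joint Causal Inference (Mooij et al., 2020).

Wang et al. (2022) gave complete rules for local knowledge, which specifies all marks at certain vertices. For general knowledge about marks the FCI rules are incomplete (Venkateswaran and Perković, 2024; Wang et al., 2024), and complete identification was recently shown to be NP-hard (arXiv:2612.24476). The knowledge treated here includes that of Andrews et al., local knowledge, confounded tiers, and all their combinations.

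Verification of DAGs was studied by Squires et al. (2020) and Porwal et al. (2022). Choo et al. (2022) showed that the verifying sets are the vertex covers of the covered edges. These works assume no latent confounders. Zhang and Spirtes (2005) and Tian (2005) connected equivalent MAGs by single mark changes. Verification needs more, namely a change that preserves all experimental outcomes.

Besides the union argument, which first appeared in Ghassami et al. (2018), we borrow several devices:

- Orienting chordal parts to build members of a class follows Zhang (2008) and Wang et al. (2022). Our saturated sets are related to the "bridged" condition of the latter.
- Bernstein et al. (2020) build ancestral graphs from partial orders.
- The deletion step in Lemma 2 resembles the removable vertices of Akbari et al. (2021).
- Andrews et al. (2020) encode knowledge by auxiliary vertices.
- The second case of Theorem 3 uses the edge selection of Chickering (1995).
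- Proposition 2 uses a substitution argument of Evans (2016).

## 3 Preliminaries

### 3.1 Graphical Notation and Terminology

Graphs have a vertex set $V$ of size $n$. Two vertices share at most one edge, which is directed ($x\to y$) or bidirected ($x\leftrightarrow y$). Each end of an edge carries a *mark*, either a tail or an arrowhead, and $*$ stands for any mark. Ancestors $\mathrm{An}(\cdot)$ and descendants $\mathrm{De}(\cdot)$ are defined by directed paths, and include the vertex itself. A set is *closed* if it contains all descendants of its elements.

A graph is *ancestral* if no edge has an arrowhead at an endpoint that is an ancestor of the other endpoint. In such a graph, adjacent vertices satisfy $x\to y$ exactly when $x\in\mathrm{An}(y)$.

An interior vertex of a path or walk is a *collider* if both of its edges have an arrowhead at it. Vertices $x,y\notin C$ are *m-connected* given $C$ if some path between them has all non-colliders outside $C$ and all colliders in $\mathrm{An}(C)$. Otherwise $C$ *separates* them. A *MAG* is an ancestral graph in which every nonadjacent pair is separated by some set.

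A *collider path* is a path whose interior vertices are all colliders. A single edge counts as one. Distinct vertices are *joined through* $C$ if some collider path between them has its interior in $C$. Allowing walks does not change this relation, since loops can be cut out. We call these relations the *joins* of the graph.

### 3.2 Markov Equivalence

Two ancestral graphs are *Markov equivalent* if they have the same separations. A class of equivalent MAGs is represented by its *partial ancestral graph* (PAG) $P$. It shows the marks common to all members and has circles elsewhere. We write $[P]$ for the class. A path of $P$ is *possibly directed* if no edge has an arrowhead at its end nearer to the start.

We use four known results.

**Fact 1** (Richardson and Spirtes, 2002, Theorems 3.18 and 4.2). *In an ancestral graph, $x$ and $y$ are m-connected given $C$ if and only if there is a sequence $x=x_0,\dots,x_m=y$ in $\mathrm{An}(C\cup\{x,y\})\setminus C$ whose consecutive terms are joined through $C$. The graph is a MAG if and only if no nonadjacent $x,y$ are joined through $\mathrm{An}(\{x,y\})$. In that case $\mathrm{An}(\{x,y\})\setminus\{x,y\}$ separates each nonadjacent pair $x,y$.*

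The first statement is the augmentation criterion, with collider paths split at their vertices outside $C$. By the second, induced subgraphs of MAGs are MAGs.

**Fact 2** (Zhao et al., 2005). *Equivalent MAGs have the same adjacencies and the same minimal collider paths. Here a collider path is minimal if no proper subsequence is a collider path with the same endpoints.*

Thus all members of $[P]$ have the same joins, and each join is witnessed by a path whose colliders are already marked in $P$.

**Fact 3** (Maathuis and Colombo, 2015, Lemma 7.5). *A PAG cannot contain both a possibly directed path from $x$ to $y$ and an edge between $x$ and $y$ with an arrowhead at $x$.*

**Fact 4** (maximum cardinality search; Tarjan and Yannakakis, 1984). *A chordal graph has a vertex ordering, beginning with any prescribed clique, in which the earlier neighbors of each vertex are pairwise adjacent.*

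For distinct nonadjacent $a,b$, let $S(a,b)$ be the set of common neighbors $q$ that are not colliders on the path $a,q,b$. This set is the same in all members. Each member therefore has $q\to a$ or $q\to b$ for each $q\in S(a,b)$.

A walk $x_0,\dots,x_m$ is *straight* if $x_i\in S(x_{i-1},x_{i+1})$ for $0<i<m$. If an edge of a straight walk is directed in a member, all further edges in that direction are directed the same way. Hence, in every member, each vertex of a straight walk is an ancestor of one of its ends.

## 4 Problem Description

**Assumption 1.** The system is a DAG with observed variables $V$, arbitrary latent variables, and no selection bias.

**Assumption 2.** The PAG $P$ of the system's MAG is known.

The MAG has the same ancestral relations on $V$ as the DAG. We consider the following information about it.

**Definition 1.** *Order knowledge* is a pair $\mathcal K=(\mathcal Z,E)$. Here $\mathcal Z$ is a family of subsets of $V$, which we take to include $V$. The set $E$ consists of orientations $x\to y$ of edges of $P$, each with $x\notin Z$ and $y\in Z$ for some $Z\in\mathcal Z$. We write $[P]_{\mathcal K}$ for the members of $[P]$ that contain $E$ and in which every $Z\in\mathcal Z$ is closed.

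Tiers $T_1,\dots,T_k$ correspond to the sets $T_i\cup\dots\cup T_k$ with $E=\emptyset$. A partial order on groups of variables corresponds to the sets of permitted effects of each group. The setting of Andrews et al. is obtained by putting all edges between tiers into $E$.

An intervention on $x$ reveals $\mathrm{De}(x)$. The next lemma shows that this is order knowledge too, and that it is the same as local knowledge at $x$.

**Lemma 1.** *Let $M,N\in[P]$ and $Z=\mathrm{De}_M(x)$. The following are equivalent.*

1. *$\mathrm{De}_N(x)=Z$.*
2. *$Z$ and $Z\setminus\{x\}$ are closed in $N$, and $N$ contains $x\to y$ for every neighbor $y\in Z$ of $x$.*
3. *$M$ and $N$ have the same marks at $x$.*

The *identification problem* is to decide whether $[P]_{\mathcal K}$ is nonempty and, for each pair $x,y$, whether $x\in\mathrm{An}(y)$ holds in all, some or none of its members. For adjacent pairs this gives all common edge marks.

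A set $\mathcal I\subseteq V$ *verifies* $M\in[P]_{\mathcal K}$ if no other $N\in[P]_{\mathcal K}$ has $\mathrm{De}_N(x)=\mathrm{De}_M(x)$ for all $x\in\mathcal I$. The *verification problem* is to find a smallest such set.

## 5 A Local Description of the Equivalence Class

We will construct ancestral graphs and need to recognize when they belong to $[P]$. The following converse of Fact 2 does not assume maximality.

**Lemma 2.** *Two ancestral graphs on $V$ with the same joins are Markov equivalent. In particular, if one is a MAG, so is the other.*

**Definition 2.** A *clause* is a pair $\{q\to a,\ t\to b\}$ in which $a,b$ are distinct and nonadjacent, $q,t\in S(a,b)$, and either $q=t$ or $q$ and $t$ are joined through $S(a,b)$ in the members of $[P]$.

**Proposition 1.** *An ancestral graph with the adjacencies of $P$ belongs to $[P]$ if and only if it has all tails and arrowheads of $P$ and contains an edge of every clause.*

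Clauses with $q=t$ forbid new colliders between nonadjacent vertices. The other clauses are also needed. The graph $a\leftrightarrow q\leftrightarrow t\leftrightarrow b$ with $q\to b$ and $t\to a$ satisfies the clauses with $q=t$, but it is not a MAG.

## 6 Identification from Order Knowledge

A *preorder* $\le$ is a reflexive and transitive relation. We write $x\equiv y$ if $x\le y$ and $y\le x$, and call the equivalence classes of $\equiv$ its *classes*. A graph *respects* $\le$ if $x\to y$ implies $x\le y$.

**Definition 3.** A preorder on $V$ is *stable* if the following hold for all adjacent $x,y$.

- **(S1)** If $x\le y$, then the edge between them has no arrowhead at $x$ in $P$.
- **(S2)** If $x\equiv y$, and $p$ is a neighbor of $x$ with $x\not\le p$, then $p$ is adjacent to $y$.

### 6.1 A Single Closed Set

**Lemma 3.** *For each $Z\subseteq V$ one can compute, in time $O(n^4)$, a stable preorder $\le_Z$ such that a member of $[P]$ respects $\le_Z$ if and only if $Z$ is closed in it. Moreover, $z\not\le_Z x$ whenever $z\in Z$ and $x\notin Z$.*

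### 6.2 General Order Knowledge

The next lemma is the union argument in its new form. Transitivity takes the place of the statement about triangles, and (S2) is the rule that needs only one oriented edge.

**Lemma 4.** *An intersection of stable preorders is stable.*

From now on, $\le$ denotes the intersection of the preorders $\le_Z$ for $Z\in\mathcal Z$. Then $[P]_{\mathcal K}$ consists of the members of $[P]$ that respect $\le$ and contain $E$.

For adjacent $x,y$, call $x\to y$ *permitted* if $x\le y$. Call it *required* if it lies in $P$, or in $E$, or in a clause whose other edge is not permitted. Every member of $[P]_{\mathcal K}$ contains all required edges, and all its directed edges are permitted.

**Definition 4.** A set $A\subseteq V$ is *saturated* if the following hold.

- **(H1)** If $x\to y$ is required and $y\in A$, then $x\in A$.
- **(H2)** Every straight walk with both ends in $A$ lies in $A$. The two ends may coincide.

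Saturated sets are closed under intersection. Let $\mathrm{hull}(y)$ be the smallest one containing $y$.

**Lemma 5.** *Suppose every required edge is permitted. Then for each saturated set $A$ there is $M\in[P]_{\mathcal K}$ with $\mathrm{An}_M(A)=A$.*

**Theorem 1.** *The class $[P]_{\mathcal K}$ is nonempty if and only if every required edge is permitted. In that case:*

1. *$x\in\mathrm{An}(y)$ in some member if and only if a path of permitted edges leads from $x$ to $y$.*
2. *$x\in\mathrm{An}(y)$ in every member if and only if $x\in\mathrm{hull}(y)$.*
3. *An arrowhead is common to $[P]_{\mathcal K}$ if and only if, for a single $Z\in\mathcal Z$, it is common to the members of $[P]$ in which $Z$ is closed.*

*The identification problem is solvable in time $O(n^5+|\mathcal Z|n^4)$.*

Let $R(\mathcal I,M)$ be the set of arrowheads common to the members of $[P]$ that agree with $M$ on $\mathrm{De}(x)$ for all $x\in\mathcal I$.

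**Corollary 1.** $R(\mathcal I_1\cup\mathcal I_2,M)=R(\mathcal I_1,M)\cup R(\mathcal I_2,M)$.

**Example 1.** Tails do not have the union property. Let $M$ have edges $u\to a$, $u\to b$, $a\to y$, $b\to y$ and $u\to y$. Interventions on $a$ and $b$ establish $a\to y$ and $b\to y$. Since $u\in S(a,b)$, they force $u\to y$. An intervention on $a$ alone also allows the equivalent MAG with edges $a\to y$, $u\to b$, $u\leftrightarrow a$, $b\leftrightarrow y$ and $u\leftrightarrow y$. The case of $b$ alone is symmetric.

**Example 2.** Part 2 of Theorem 1 is informative even without knowledge. Call a path *uncovered* if vertices two steps apart on it are nonadjacent. It is known that $u\in\mathrm{An}(y)$ in every member if $P$ has a directed path from $u$ to $y$. The same holds if $P$ has two uncovered possibly directed paths from $u$ to $y$ whose second vertices are distinct and nonadjacent. Mooij and Claassen (2020) record a conjecture of Zhang (2006) that this criterion is complete. It is not.

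Let $M$ have edges $a\to b$, $a\to c$, $b\to d$, $c\leftrightarrow d$, $c\to y$ and $d\to y$, and let $u$ be a parent of $a,b,c,d$. The edges $c\to y$ and $d\to y$ lie in $P$. The straight walks $c,a,b,d$ and $a,u,d$ then give $u\in\mathrm{hull}(y)$.

Three other ancestral graphs have the same joins as $M$:

- the graph obtained by reversing $u\to a$ and $u\to b$;
- the graph obtained by making $u\to c$ and $a\to c$ bidirected;
- the image of the second graph under exchanging $a$ with $b$ and $c$ with $d$.

In each of them, the only joins of nonadjacent pairs are $a,d$ through sets containing $c$, and $b,c$ through sets containing $d$. By Lemma 2 they belong to $[P]$, so $P$ has no tail at $u$. The only non-neighbor of $u$ is $y$. Hence every uncovered path from $u$ to $y$ has second vertex $c$ or $d$, and these are adjacent.

### 6.3 Completeness of the FCI Rules

*Tiered FCI* starts from the correct adjacencies, with circles at all ends. It marks the unshielded colliders, that is, the colliders on paths $a,q,b$ with $a,b$ nonadjacent. For each $Z\in\mathcal Z$, it puts an arrowhead at $z$ on every edge between $z\in Z$ and $x\notin Z$. It then exhausts Zhang's rules R1–R4, followed by R8–R10. These rules are stated in Appendix G.

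**Theorem 2.** *If $E=\emptyset$ and the true MAG lies in $[P]_{\mathcal K}$, then tiered FCI outputs exactly the marks common to $[P]_{\mathcal K}$.*

The proof takes the analogy with experiments literally. For each $Z$ it adds intervention variables that act on all of $Z$. This turns $[P]_{\mathcal K}$ into the restriction of an ordinary equivalence class.

## 7 Optimal Verification

Call $u$ *pivotal* for $M\in[P]_{\mathcal K}$ if changing a single mark at $u$ gives another member of $[P]_{\mathcal K}$. Such a change turns $u\to v$ into $u\leftrightarrow v$, or the reverse. The pivotal vertices can be found in polynomial time by testing each change against Proposition 1 and $\mathcal K$.

**Theorem 3.** *A set $\mathcal I$ verifies $M$ if and only if it contains every pivotal vertex.*

The smallest verifying set is therefore unique, and it is also cheapest under any nonnegative costs. For a complete DAG and no knowledge it has $n-1$ elements. If latent confounders are excluded, $\lfloor n/2\rfloor$ targets suffice.

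Experiments can reveal more than sets of descendants. The next result shows that, in the worst case over the latent structure, no richer experiment can replace a pivotal target.

**Proposition 2.** *Let two equivalent MAGs differ only in one mark at $u$. There are two structural causal models, with these MAGs and with faithful observational distributions on $V$, that give the same distribution on $V$ under every intervention that leaves the equation of $u$ unchanged. The intervention may be hard or soft and may have any number of targets.*

## 8 Conclusion

We gave a complete polynomial-time method for combining a PAG with temporal order and the outcomes of single-variable interventions. We also proved tiered FCI complete and determined the smallest verifying set of every MAG. The main tool was the union property of interventions, restated as the closure of stable preorders under intersection.

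The results assume acyclicity, no selection bias and a correct PAG. Removing these assumptions, and minimizing the number of experiments when each may have several targets, are left for future work.

# Appendices

## A Proof of Lemma 1

Statement 1 implies statement 2 because $N$ is ancestral. Statement 2 gives a tail at $x$ on edges to $Z$ and an arrowhead at $x$ on all other edges. These are the marks of $M$, so statement 3 follows.

Assume statement 3. A shortest directed path from $x$ to a vertex in $M$ has no chords, since a chord would be directed forward. The path is therefore straight. Its first edge is directed out of $x$ in $N$, so the whole path is directed in $N$. Thus $\mathrm{De}_M(x)\subseteq\mathrm{De}_N(x)$, and equality follows by symmetry. ∎

## B Proof of Lemma 2

Let $M$ and $N$ have the same joins. Joins through $\emptyset$ are adjacencies, so these agree. The hypothesis passes to induced subgraphs, and we use induction on $|V|$.

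Suppose $x,y$ are m-connected given $C$ in $M$, and put $W=C\cup\{x,y\}$. By symmetry it suffices to show that they are m-connected in $N$. If $\mathrm{An}_M(W)\ne V$, apply induction to the subgraphs on $\mathrm{An}_M(W)$. If $\mathrm{An}_N(W)=V$, the sequence given by Fact 1 for $M$ also works for $N$.

In the remaining case $\mathrm{An}_M(W)=V$, and some $s\notin W$ has no child in $N$. By induction it suffices to show that $x,y$ are m-connected given $C$ in $M-s$. Let $c$ be the last child of $s$ in a topological order of $M$.

**Claim.** *If $p\ne c$ is joined to $s$ through a set $U$ in $M$, then $p$ is joined to $c$ through $U$ in $M-s$, by a path with an arrowhead at $c$.*

Let $p=r_0,\dots,r_m,r_{m+1}=s$ be the collider path. If it contains $c$, truncate it there. Otherwise let $j\ge0$ be least such that $r_{j+1},\dots,r_{m+1}$ are all parents of $c$ in $M$.

The vertex $r_j$ is joined to $s$ through $\{r_{j+1},\dots,r_m\}$ in $M$, and hence in $N$. Since $s$ has no child in $N$, the vertex $r_j$ is joined to $c$ through $\{r_{j+1},\dots,r_{m+1}\}$ in $N$, and hence in $M$. A parent of $c$ cannot be the last interior vertex of a collider path ending at $c$. So $r_j$ is adjacent to $c$.

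Suppose $c\to r_j$. If $j<m$, then $r_{j+1}\to c\to r_j$ contradicts the arrowhead at $r_{j+1}$ on its edge to $r_j$. If $j=m$, then $r_m$ is a child of $s$ later than $c$. Thus the edge between $r_j$ and $c$ has an arrowhead at $c$. If $j\ge1$ it is bidirected, by the choice of $j$. The path $r_0,\dots,r_j,c$ proves the claim.

By the claim, each parent of $s$ is adjacent to $c$, and is therefore a parent of $c$. So all vertices of $M-s$ are still ancestors of $W$.

Take a sequence as in Fact 1 for $M$, without repetitions. If it avoids $s$, it works in $M-s$. Otherwise let $p,p'$ be the terms next to $s$, and apply the claim to each that differs from $c$. If $c\notin C$, replace $s$ by $c$ and remove repetitions. If $c\in C$, the two paths into $c$ join $p$ to $p'$ through $C$, so $s$ can be dropped. In both cases Fact 1 applies to $M-s$. ∎

## C Proof of Proposition 1

**Necessity.** Clauses with $q=t$ hold by the definition of $S(a,b)$. Suppose a member violates $\{q\to a,t\to b\}$, where $q=r_0,\dots,r_m=t$ is a collider path in $S(a,b)$. Choose such a violation with $m$ least.

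If $r_0\to r_1$, then $r_1\to a$ would make $q$ an ancestor of $a$, which it is not. So $\{r_1\to a,t\to b\}$ would be a shorter violation. Hence the path has an arrowhead at $r_0$, and likewise at $r_m$. Then $a,r_0,\dots,r_m,b$ joins $a$ to $b$ through $\mathrm{An}(\{a,b\})$, contradicting Fact 1.

**Sufficiency.** Let $N$ satisfy the conditions. By Fact 2, every join of the members holds in $N$. By Lemma 2, it suffices to prove the converse.

Suppose $N$ has a collider path $\pi=(a=q_0,q_1,\dots,q_k,q_{k+1}=b)$ such that the members do not join $a,b$ through $\{q_1,\dots,q_k\}$. Choose $k$ least. Then $a,b$ are nonadjacent. If $k=1$, the clause $\{q_1\to a,q_1\to b\}$ is violated, so $k\ge2$. Minimality has two consequences.

- No proper subsequence of $\pi$ is a collider path from $a$ to $b$ in $N$. Thus no chord of $\pi$ is bidirected, and no chord is directed out of $a$ or $b$.
- For every proper subset $T$ of the vertices of $\pi$ and every member $M$, the graphs $N[T]$ and $M[T]$ have the same joins. They are equivalent by Lemma 2.

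Call $q_i$ *firm* if it is a collider on $\pi$ in every member.

**Claim.** *Each $q_i$ with $1\le i\le k$ is firm, unless $i=k$ and $q_1,\dots,q_{k-1}$ are parents of $b$ in $N$, or $i=1$ and $q_2,\dots,q_k$ are parents of $a$ in $N$.*

Reversing $\pi$ if necessary, assume $q_{i+1}$ is not a parent of $q_{i-1}$ in $N$. Let $j\in\{0,\dots,i-1\}$ be least such that $q_{j+1},\dots,q_{i-1}$ are all parents of $q_{i+1}$ in $N$.

The vertex $q_j$ is not a parent of $q_{i+1}$, by the choice of $j$ or because $q_j=a$. It is not a child of $q_{i+1}$ either. For $j=i-1$ this was assumed, and otherwise it follows from $q_j\;{*}\!\!\to q_{j+1}\to q_{i+1}$. As no chord is bidirected, $q_j$ and $q_{i+1}$ are nonadjacent.

Put $T=\{q_j,\dots,q_{i+1}\}$. If $T$ is all of $\pi$, we are in an exceptional case. Otherwise consider a set separating $q_j$ from $q_{i+1}$ in $N[T]$. It must contain $q_l$ for $l=j+1,\dots,i-1$ in turn, to block the path $q_j,\dots,q_l,q_{i+1}$. It therefore cannot contain $q_i$.

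For any member $M$, Fact 1 says that the other ancestors of $\{q_j,q_{i+1}\}$ in $M[T]$ form such a set. So the ancestors of $\{q_j,q_{i+1}\}$ in $M[T]$ are exactly $T\setminus\{q_i\}$. Hence $q_i$ has no child in $M[T]$, which proves the claim.

Thus $q_2,\dots,q_{k-1}$ are firm. The vertices $q_1$ and $q_k$ are not both firm, since $\pi$ is not a collider path in the members.

Suppose exactly one is firm, say $q_1$. By the claim, $b$ is adjacent to $q_1,\dots,q_{k-1}$. Every member has $q_{k-1}\to b$, since otherwise $q_0,\dots,q_{k-1},b$ would be a collider path. Every member also has $q_k\to b$ or $q_k\to q_{k-1}$, and the latter implies the former. So $q_k\to b$ lies in $P$. This contradicts the arrowhead at $q_k$ in $N$.

Suppose neither is firm. By the claim, each $q_i$ with $1\le i\le k$ is adjacent to both $a$ and $b$, and is a parent of one of them in $N$. Since $N$ has the arrowheads of $P$, each $q_i$ lies in $S(a,b)$. The path $q_1,\dots,q_k$ is a collider path in every member. Hence $\{q_1\to a,q_k\to b\}$ is a clause, and $N$ violates it. ∎

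## D Proof of Lemmas 3 and 4

**Lemma 3.** Initially let $x\le_Z y$ if two conditions hold: $P$ has a possibly directed path from $x$ to $y$, perhaps of length zero, and $x\in Z$ implies $y\in Z$. This is a preorder, and it satisfies (S1) by Fact 3. A member respects it exactly when $Z$ is closed in that member.

Suppose (S2) fails for $x,y,p$. Let $C$ be the class of $x$, let $C_1$ be the set of neighbors of $p$ in $C$, and let $C_2=C\setminus C_1$. Delete all relations $y'\le_Z x'$ with $y'\in C_2$ and $x'\in C_1$. This splits $C$ into two consecutive classes, so the result is a preorder satisfying (S1).

Consider a member that respects the old preorder. For $x'\in C_1$ we have $x'\not\le_Z p$, so the member has $p\;{*}\!\!\to x'$. An edge $y'\to x'$ with $y'\in C_2$ would form an unshielded collider. Its arrowheads would lie in $P$, contradicting (S1) for $x'\le_Z y'$. So the member respects the new preorder as well.

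There are fewer than $n$ splits, and each is found in time $O(n^3)$. ∎

**Lemma 4.** Reflexivity, transitivity and (S1) pass to intersections. Suppose $x\equiv y$ and $x\not\le p$ in the intersection. Then $x\not\le p$ in one of the given preorders, and $x\equiv y$ holds in that one too. Its property (S2) gives the conclusion. ∎

## E Proof of Lemma 5

**Step 1: a required edge $q\to a$ has $a\not\le q$.** For edges of $P$ this follows from (S1). For edges of $E$ it follows from Lemma 3.

Otherwise there is a clause $\{q\to a,t\to b\}$ with $t\not\le b$. The clause $\{t\to a,t\to b\}$ makes $t\to a$ required, so $t\le a$. Suppose $a\le q$. Then $q\equiv a$ and $t\le q$, so $q\not\le b$. By (S2), $b$ is adjacent to $a$, a contradiction.

**Step 2: ordering the classes.** Let $x\le' y$ mean that $x\le y$ and that $y\in A$ implies $x\in A$. This is a preorder. Its classes are the nonempty sets $C\cap A$ and $C\setminus A$, where $C$ is a class of $\le$.

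Let $D$ be a connected component of the subgraph induced by a class of $\le'$. If $D\subseteq A$, put $B=\emptyset$. Otherwise let $B$ consist of the vertices $p\in A$ that have a neighbor $x\in D$ with $x\le p$.

For all $x\in D$ and $y\in D\cup B$ we have $x\le y$. By (S1), a vertex of $D$ therefore lies in $S(y,y')$ for any two of its nonadjacent neighbors $y,y'\in D\cup B$.

The set $B$ is a clique. Otherwise a shortest path through $D$ between two nonadjacent vertices of $B$ would be straight, contradicting (H2).

The adjacencies on $D\cup B$ form a chordal graph. To see this, consider an induced cycle of length at least four. If it meets $B$, it does so in one vertex or in two consecutive ones. It then gives a straight walk through $D$ with both ends in $B$, contradicting (H2). If it lies in $D$, take any member of $[P]$ and a vertex of the cycle with no child on the cycle. That vertex is an unshielded collider, which was excluded above.

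By Fact 4, order $D\cup B$ with $B$ first, so that the earlier neighbors of each vertex are pairwise adjacent. Concatenating the resulting orders of the components $D$ gives a linear order on each class of $\le'$.

**Step 3: the graph.** Write $x\prec y$ if $x\le' y$ and $y\not\le' x$, or if $x$ comes before $y$ in the same class of $\le'$. This is a strict partial order. Define $M$ by orienting each edge as $x\to y$ when $x\prec y$, and making it bidirected when its ends are incomparable.

Then $M$ is ancestral, respects $\le$, and has $\mathrm{An}_M(A)=A$. By (S1) it has the arrowheads of $P$. By Step 1 and (H1) it contains every required edge, including the directed edges of $P$ and $E$.

**Step 4: the clauses.** Suppose $M$ contains neither edge of a clause $\{q\to a,t\to b\}$. Neither is required, so both are permitted. A permitted edge $x\to y$ can be missing from $M$ in only two ways:

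- **(i)** $x\notin A$ and $y\in A$;
- **(ii)** $y$ comes before $x$ in the same class of $\le'$.

Suppose $q=t$, and let $D$ be the component containing $q$. In either case $a$ and $b$ are earlier neighbors of $q$ in the order of $D\cup B$. They are then adjacent, a contradiction.

So all clauses with $q=t$ hold. If $q\ne t$, these clauses give $q\to b$ and $t\to a$ in $M$. If both missing edges are of type (i), the straight walk $a,q,b$ contradicts (H2). So one of them, say $q\to a$, is of type (ii). Then $t\le' a\le' q\le' b$, so $t\to b$ is of type (ii) as well. This gives $a\prec q\prec b\prec t\prec a$, which is impossible.

By Proposition 1, $M\in[P]$. It respects $\le$ and contains $E$, so $M\in[P]_{\mathcal K}$. ∎

## F Proof of Theorem 1 and Corollary 1

If $[P]_{\mathcal K}$ has a member, every required edge occurs in it and is therefore permitted. The converse is Lemma 5 with $A=V$.

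**Part 1.** A directed path in a member consists of permitted edges. Conversely, take a shortest path of permitted edges from $x$ to $y$. By transitivity it has no chords, and it meets each class in at most one consecutive stretch.

Apply the construction of Appendix E with $A=V$. Every set $B$ is then empty, so the order of the component containing a stretch may begin at the first vertex of that stretch. Edges between stretches are directed forward, and so is the first edge of each stretch. Each later edge of a stretch is also directed forward, since otherwise some vertex would have two nonadjacent earlier neighbors.

**Part 2.** In every member the set $\mathrm{An}(y)$ is saturated, so it contains $\mathrm{hull}(y)$. Lemma 5 gives a member with $\mathrm{An}(y)\subseteq\mathrm{hull}(y)$.

**Part 3.** By part 1 and transitivity, an arrowhead at $x$ on the edge to $y$ is common to $[P]_{\mathcal K}$ exactly when $x\not\le y$. The same argument applies to a single set $Z$ and the preorder $\le_Z$. Finally, $x\not\le y$ holds exactly when $x\not\le_Z y$ for some $Z\in\mathcal Z$.

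**Running time.** The preorder takes time $O(|\mathcal Z|n^4)$. The clauses are found by one graph search for each triple $a,b,q$, in total time $O(n^5)$.

Straight walks correspond to walks in the digraph on ordered adjacent pairs that has an arc from $(x,y)$ to $(y,z)$ when $y\in S(x,z)$. One round of (H1) and (H2) thus takes time $O(n^3)$, using a forward and a backward search. Each of the $n$ hulls needs at most $n$ rounds.

**Corollary 1.** Encode the outcomes by Lemma 1. By part 3, each arrowhead of $R(\mathcal I_1\cup\mathcal I_2,M)$ lies in $P$ or is forced by a closed set that comes from a single target. The reverse inclusion is immediate. ∎

## G Proof of Theorem 2

Without selection bias, the rules are as follows.

- **R1.** If $a\;{*}\!\!\to b$, the edge $bc$ has a circle at $b$, and $a,c$ are nonadjacent, orient $b\to c$.
- **R2.** If $a\to b\;{*}\!\!\to c$ or $a\;{*}\!\!\to b\to c$, turn a circle at $c$ on the edge $ac$ into an arrowhead.
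- **R3.** Suppose $a\;{*}\!\!\to b\leftarrow\!\!{*}\;c$, the vertices $a,c$ are nonadjacent, and the edges $da$ and $dc$ have circles at $d$. Turn a circle at $b$ on the edge $db$ into an arrowhead.
- **R4.** Let $d,\dots,a,b,c$ be a path with at least three edges, with $d,c$ nonadjacent, on which every vertex strictly between $d$ and $b$ is a collider and a parent of $c$. Suppose $bc$ has a circle at $b$. Orient $b\to c$ if $b$ is in the recorded separating set of $d,c$, and $a\leftrightarrow b\leftrightarrow c$ otherwise.
- **R8–R10.** Turn $a\;{\circ}\!\!\to c$ into $a\to c$ in each of three cases:
  - $a\to b\to c$;
  - there is an uncovered possibly directed path $a,b,\dots,c$ with $b,c$ distinct and nonadjacent;
  - $b\to c\leftarrow d$, and there are uncovered possibly directed paths from $a$ to $b$ and to $d$ whose second vertices are distinct and nonadjacent.

Zhang (2007, 2008) proved that these rules are sound. He also proved that marking the unshielded colliders of a MAG, exhausting R1–R4, and then exhausting R8–R10 produces its PAG. The outcome of R4 is the orientation in the true MAG, whichever separating set was recorded.

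**The enlarged graphs.** For $M\in[P]_{\mathcal K}$, form $M^+$ by adding two vertices $F_Z,F'_Z$ for each $Z\in\mathcal Z$. Each is a parent of all vertices of $Z$ and has no other edges. The graph $M^+$ is ancestral, and no added vertex is ever a collider.

Consider a collider path from an added vertex for $Z$ to a non-neighbor. Its second vertex lies in $Z$. Since $Z$ is closed, that vertex is an ancestor of neither endpoint. By Fact 1, $M^+$ is a MAG.

Let $M,N\in[P]_{\mathcal K}$. We show that $M^+$ and $N^+$ have the same joins. For endpoints in $V$ this is Fact 2. Otherwise take a minimal collider path of $M^+$ from an added vertex for $Z$ to a non-neighbor $y$. By minimality, its second vertex $z$ is its only vertex in $Z$. If $y\in V$, put $z'=y$. If $y$ was added for $Z'$, let $z'$ be the next-to-last vertex, which is the only one in $Z'$.

If $z=z'$, the path is also a collider path of $N^+$. Otherwise Fact 2 gives a collider path of $N$ from $z$ to $z'$ on a subset of the same vertices. Its first edge leaves $Z$, so it has an arrowhead at $z$. If $y$ is an added vertex, its last edge likewise has an arrowhead at $z'$. Hence the join holds in $N^+$.

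By Lemma 2, all the graphs $M^+$ lie in one equivalence class, with PAG $P^+$. Conversely, the restriction to $V$ of any member of $[P^+]$ has the joins of $M$, so it lies in $[P]$. Each $Z$ is closed in it, because of the unshielded colliders $F_Z\;{*}\!\!\to z\leftarrow\!\!{*}\;x$ for adjacent $z\in Z$ and $x\notin Z$.

Thus $[P]_{\mathcal K}$ is exactly the set of restrictions of $[P^+]$ to $V$. Its common marks are those of $P^+[V]$.

**Comparing the runs.** Mark the unshielded colliders of $M^+$, where $M$ is the true MAG. On $V$ this gives exactly the starting marks of tiered FCI. Every added edge receives an arrowhead at its end in $V$, from $F_Z\to z\leftarrow F'_Z$. By soundness, no added vertex ever receives an arrowhead.

We check that a rule instance which changes an edge inside $V$ involves no added vertex.

- In R1, if $a$ were added for $Z$, then $b\in Z$ and $c\notin Z$. The mark at $b$ would already be an arrowhead.
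- In R2 and R8, the vertex $b$ has an arrowhead, so $b\in V$.
- In R3, the circles at $d\in V$ show that $a,c\in V$.
- In R4, the changed edges contain $b$, so $b\in V$. The colliders and $c$ have arrowheads, so they lie in $V$. If $d$ were added for $Z$, its successor would be a parent of $c$ lying in $Z$. Then $c\in Z$, and $c$ would be adjacent to $d$.
- In R9 and R10, a possibly directed path that starts in $V$ cannot leave $V$.

Now copy any run of tiered FCI on the enlarged graph, and finish each of the two phases with the remaining rule instances. These extra steps change no edge inside $V$. By Zhang's theorem the result is $P^+$, so tiered FCI outputs $P^+[V]$. ∎

## H Proof of Theorem 3

Suppose a pivotal vertex $u$ is outside $\mathcal I$. The corresponding change preserves all marks at vertices of $\mathcal I$. By Lemma 1 it preserves their descendants, so $\mathcal I$ does not verify $M$.

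Conversely, suppose $N\ne M$ in $[P]_{\mathcal K}$ has the same descendants as $M$ at every vertex of $\mathcal I$. Add these outcomes to $\mathcal K$ by Lemma 1, obtaining $\mathcal K'$ with stable preorder $\le$. Both $M$ and $N$ lie in $[P]_{\mathcal K'}$, and all its members have the same marks at $\mathcal I$. It suffices to find a member that differs from $M$ in one mark, since that mark is then at a pivotal vertex outside $\mathcal I$.

**Case 1: $M$ has an edge $u\leftrightarrow v$ with $u\le v$.** Choose such an ordered pair maximizing $|\mathrm{An}_M(v)|-|\mathrm{An}_M(u)|$, and change the edge to $u\to v$.

Suppose the new graph is not ancestral. Then it has an edge $xy$ with an arrowhead at $x$, where $x\in\mathrm{An}_M(u)$, $y\in\mathrm{De}_M(v)$ and $(x,y)\ne(u,v)$. If $y\to x$ in $M$, then $v\in\mathrm{An}_M(u)$, which is impossible. So $x\leftrightarrow y$ in $M$. But $x\le u\le v\le y$, and the pair $(x,y)$ has a strictly larger value than $(u,v)$. This contradicts our choice.

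The new graph is thus ancestral. It respects $\le$, so it has the arrowheads of $P$. It contains every directed edge of $M$. By Proposition 1 it belongs to $[P]_{\mathcal K'}$.

**Case 2: $M$ has no such edge.** Then every bidirected edge of $M$ is bidirected in $N$. So some directed edge of $M$ is absent from $N$. Call such edges *disputed*. In a topological order of $M$, choose a disputed edge $u\to v$ with $v$ earliest and, subject to this, $u$ latest. Change it to $u\leftrightarrow v$.

Any other directed path from $u$ to $v$ in $M$ would contain no disputed edge. It would lie in $N$ and force $u\to v$ there. So no such path exists, and the new graph is ancestral. It respects $\le$. Since $N$ lacks $u\to v$, this edge is prescribed by neither $P$ nor $\mathcal K'$.

Suppose the new graph violates a clause. That clause has the form $\{u\to v,t\to b\}$, with $t\to b$ absent from $M$. Since $N$ satisfies it, $N$ contains $t\to b$. The edge $tb$ is then not bidirected in $M$, so $b\to t$ is disputed. Since $t\in S(v,b)$, the graph $M$ contains $t\to v$. Thus $t$ is earlier than $v$, contradicting our choice.

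By Proposition 1, the new graph belongs to $[P]_{\mathcal K'}$. ∎

## I Proof of Proposition 2

Let the two MAGs be $M_1$, containing $u\to v$, and $M_0$, containing $u\leftrightarrow v$. Every parent of $u$ is adjacent to $v$, since otherwise their unshielded colliders would differ. It is therefore a parent of $v$ in both graphs.

Form a DAG $H_0$ from $M_0$ by replacing each bidirected edge with a latent common parent, and then making every latent parent of $u$ a parent of $v$. Let $H_1$ be $H_0$ with the edge $u\to v$ added. On $V$, the DAG $H_i$ has the ancestral relations of $M_i$.

Two observed vertices $a,b$ are adjacent in the MAG of a DAG exactly when there is an *inducing path* between them (Richardson and Spirtes, 2002, Theorem 4.2). This is a path on which every observed interior vertex is a collider, and every collider is an ancestor of $a$ or $b$. Each edge of $M_0$ gives such a path in both DAGs.

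Conversely, take an inducing path between $a$ and $b$ in $H_1$. This covers those of $H_0$. Turn it into a collider walk of $M_0$ as follows. A step through a latent vertex becomes the corresponding bidirected edge, or $x\leftrightarrow u\leftrightarrow v$, or $u\leftrightarrow v$. A step $u\to v$ becomes $u\leftrightarrow v$.

The vertex $u$ is inserted only next to $v$, so the walk lies in $\mathrm{An}_{M_1}(\{a,b\})$. By Fact 2, $a$ and $b$ are joined through this set in $M_1$. By Fact 1 they are adjacent. Hence $M_i$ is the MAG of $H_i$.

Take a faithful structural causal model on $H_1$. Absorb the noise of $u$ into the latent variable that replaced $u\leftrightarrow v$, and substitute the equation of $u$ into that of $v$. All parents of $u$ are parents of $v$ in $H_0$, so this gives a model on $H_0$.

The two models assign the same values to all observed variables. This remains true when any equations other than that of $u$ are replaced, with the same substitution made in a new equation for $v$. Since $M_0$ and $M_1$ are equivalent, the common observational distribution is faithful to both. ∎
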